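# On Critical Resilience and Round-Trip Profits under Nonlinear Transient Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time execution model of Chen, Ludkovski and Voß, which has power-type price impact with exponent $\alpha$, exponential resilience $\kappa$, and Gaussian noise in the price deviation. We take $\alpha\neq1$, allow both buying and selling, and impose no inventory penalty. First, we find the exact resilience $\kappa_*(\alpha)$ below which deterministic price manipulation is possible. For the square-root law it is an explicit algebraic number close to $0.248$. Second, we determine how much round trips can earn from the noise near this threshold. For convex impact, the expected profit per period stays bounded down to and including $\kappa_*$. For concave impact it diverges like $(\kappa-\kappa_*)^{-(1-\alpha)/(2\alpha)}$, with a constant that we compute, and at $\kappa_*$ the total profit grows exponentially with the horizon. For multi-exponential decay kernels we prove that the profit per period on the boundary of the manipulation-free region is again finite for convex and infinite for concave impact.

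**Keywords:** optimal execution, price manipulation, nonlinear transient price impact, stochastic resilience

## 1 Introduction

Chen, Ludkovski and Voß [4] extend the model of Obizhaeva and Wang [12] in two directions. A trade moves the price by a power $\alpha$ of its size, and the price deviation is perturbed by its own noise, as in Becherer, Bilarev and Frentrup [2]. They observe that the noise makes round trips profitable, and they compute this profit for $\alpha=1$. For $\alpha\ne1$ they formulate the problem with trading in both directions, but their numerical study treats buying programs only.

We ask how large the round-trip profit is when $\alpha\neq1$. In particular, if the noiseless model admits no manipulation, must the profit from the noise be moderate? The answer is yes for convex impact and no for concave impact, which is the empirically relevant case. We work without inventory penalty and make three contributions.

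The first is an exact threshold. For exponential decay and $\alpha\neq1$, deterministic manipulation is absent on all horizons if and only if $\kappa\ge\kappa_*(\alpha)$. The same condition characterizes finiteness of the value function on all horizons (Proposition 1). For the square-root law,
$$\kappa_*(1/2)=1-\frac{\sqrt2\,(3\sqrt{33}-13)^{1/3}}{(15-\sqrt{33})^{1/2}}\approx0.248. \tag{1}$$

The second, and main, contribution describes the long-run profit per period $g(\kappa)$ near the threshold (Propositions 2 and 3). If $\alpha>1$, then $g$ is bounded for $\kappa\geq\kappa_*$. If $\alpha<1$, it diverges as $\kappa\downarrow\kappa_*$, and we find its exact asymptotics. For $\alpha=1/2$, with noise level $\sigma$ and impact coefficient $\eta$,
$$g(\kappa)\sim K_{1/2}\,\frac{\sigma^3}{\eta^2\sqrt{\kappa-\kappa_*}},\qquad K_{1/2}\approx0.204 .$$
The reason is that near $\kappa_*$ a trader can sustain very large trades in both directions at little cost. Under concave impact, small adjustments of large trades barely move the price. She therefore creates her own liquidity and uses it to trade against the noise.

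The third contribution extends the dichotomy at the threshold to the multi-exponential kernels of [4] (Proposition 4). For these we obtain an exact criterion for $g<\infty$ and an upper bound with the same exponent, but not exact asymptotics.

Earlier work shows that nonlinear impact of this type leads to manipulation when trades can be placed arbitrarily close together or impact does not decay. Huberman and Stanzl [9] treat permanent impact, Gatheral [6] exponential decay, and Gatheral, Schied and Slynko [7] nonincreasing kernels that are finite at zero. Curato, Gatheral and Lillo [5] find negative costs numerically for power-law decay. The strongest result is due to Lee [10]: in continuous time, absence of manipulation forces linear impact for every nonzero integrable convolution kernel. Lee also shows that suitable power-type trading penalties remove the manipulation, and discusses a discrete-time rigidity result of Hey, Neuman and Tuschmann [8] that relies on continuity of the kernel at zero. On a fixed trading grid, nonlinear impact can be free of manipulation. To our knowledge, neither the exact threshold nor the effect of noise near it was known.

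Round trips that exploit a nonzero deviation under linear impact are studied by Ackermann, Kruse and Urusov [1]. Long-run profits under purely temporary power-type impact are studied by Rásonyi and Nagy [11]. Our proofs use a storage function in the sense of Willems [14]. Classical multiplier theory gives sufficient conditions for the positivity of costs like ours; see [15, 16], and [13] for power laws. The condition for general odd monotone nonlinearities reads $\kappa\ge2/3$ in our setting. Optimizers coded by a circle rotation, as in Section 4.1, are familiar from ergodic optimization [3].

Section 2 sets up the model and Section 3 presents the threshold. Section 4 treats the noise and Section 5 multi-exponential kernels. Section 6 concludes. All proofs are collected in Section 7.

## 2 Problem formulation

Fix $\alpha>0$ with $\alpha\ne1$, as well as $\eta>0$, $\kappa\in(0,1]$ and $\sigma\ge0$. Write
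$$\rho:=1-\kappa,\qquad p:=1+\frac1\alpha,\qquad f(u):=|u|^\alpha\operatorname{sgn}u,\qquad J(v):=|v|^{p-1}\operatorname{sgn}v .$$
Thus $J=f^{-1}$, and concave impact corresponds to $p>2$.

Let $(\epsilon_n)_{n\ge1}$ be i.i.d. $\mathcal N(0,\sigma^2)$ with natural filtration $(\mathcal F_n)$. A strategy consists of trades $u_n\in L^{(1+\alpha)\vee2}(\mathcal F_{n-1})$. It drives the price deviation
$$D_0=d,\qquad D_n=\rho D_{n-1}+\eta f(u_n)+\epsilon_n .$$
The deviations just before and just after the $n$-th trade are
$$a_n:=\rho D_{n-1},\qquad b_n:=a_n+\eta f(u_n),$$
and the trade is filled at their average. The minimal expected cost of buying $x$ shares in $N$ periods is
$$V^{(N)}(x,d):=\inf\Big\{\mathbb E\sum_{n=1}^N\frac{a_n+b_n}2\,u_n\ :\ \sum_{n=1}^Nu_n=x\Big\}.$$
This is the unconstrained value function $V_1^\circ$ of [4] with urgency parameter $\nu=0$. Allowing strategies to depend on randomness independent of $(\epsilon_n)$, such as the fundamental price in [4], does not change the value, as one sees by conditioning on it.

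### 2.1 Round Trips and Price Manipulation

A *round trip* is a strategy with $\sum_nu_n=0$, started from $d=0$. Its *profit* is minus its expected cost. We study
$$\Pi_N:=-V^{(N)}(0,0),\qquad g:=\lim_{N\to\infty}\frac{\Pi_N}N\in[0,\infty].$$
For $\sigma>0$ the limit exists by Lemma 2 below.

With $G_k:=\rho^k$ and $d=0$, the expected cost of a strategy equals
$$\mathbb E\Big[\eta\,C(u)+\sum_{j<n}G_{n-j}\,\epsilon_ju_n\Big],\qquad C(u):=\frac12\sum_n|u_n|^{1+\alpha}+\sum_{j<n}G_{n-j}f(u_j)u_n. \tag{2}$$
We reserve the term *price manipulation* for a deterministic round trip with $C(u)<0$. This notion does not depend on $\eta$ or $\sigma$. For $\sigma>0$, measuring trades in units of $(\sigma/\eta)^{1/\alpha}$ shows that $\Pi_N$ and $g$ are proportional to $\sigma^p\eta^{-1/\alpha}$.

## 3 Explicit Threshold for the Unconstrained Nonlinear Case

For $\eta=1$, the cost of moving the deviation from $1$ to $z$ in a single trade is
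$$F(z):=\tfrac12(z+1)J(z-1).$$
It has the sign of $|z|-1$. The threshold comes from a lower bound for $F$ that is attained twice.

**Lemma 1.** *There are unique numbers $A>B>0$ and $z_-,z_+$ with $0<|z_-|<1<|z_+|$ such that*
$$F(z)\ge B|z|^p-A\quad(z\in\mathbb R),\qquad\text{with equality exactly at }z_\pm. \tag{3}$$
*Moreover $B<1/2$, and $z_-<0<z_+$ if $\alpha<1$.*

Define
$$\rho_*:=(B/A)^{1/p},\qquad\kappa_*(\alpha):=1-\rho_*\in(0,1).$$
Since $F(z_-)<0<F(z_+)$, we have
$$\rho_*|z_-|<1<\rho_*|z_+|. \tag{4}$$
Adding the inequalities (3) at $z$ and $z'$, with weights $F(z')$ and $-F(z)$, gives the direct formula
$$(1-\kappa_*)^{-p}=\max_{|z|<1<|z'|}\frac{|z|^pF(z')-|z'|^pF(z)}{F(z')-F(z)} .$$

**Proposition 1.** *Let $\alpha\neq1$ and $\sigma\ge0$.*

*(i) If $\kappa\ge\kappa_*$, then $C(u)\ge0$ for every finite sequence $u$, so there is no price manipulation. The value $V^{(N)}(x,d)$ is finite for all $N,x,d$.*

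*(ii) If $\kappa<\kappa_*$, there is a price manipulation. The smallest number of periods $N_0$ that admits one satisfies*
$$c^{-1}\log\frac1{\kappa_*-\kappa}\le N_0\le c\log\frac1{\kappa_*-\kappa},$$
*where $c$ depends only on $\alpha$. For $N>N_0$ we have $V^{(N)}\equiv-\infty$.*

**Remark 1 (Duality).** The substitution $\tilde u_n=f(u_{N+1-n})$ turns $C$ with exponent $\alpha$ into $C$ with exponent $1/\alpha$. Hence $\kappa_*(\alpha)=\kappa_*(1/\alpha)$. Hölder's inequality gives $C(u)\ge(\frac12-\sum_{k\geq1}G_k)\sum_n|u_n|^{1+\alpha}$, which is the classical bound $\kappa_*\le2/3$.

**Remark 2 (Inventory Penalty).** A quadratic inventory penalty does not move the manipulation threshold. It is homogeneous of degree $2\ne1+\alpha$, so it can be made negligible by rescaling a given manipulation. Our statements on $V^{(N)}$, $\Pi_N$ and $g$ are for $\nu=0$ only.

### 3.1 Square-Root Price Impact

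**Corollary 1.** *Let $\alpha=1/2$, $z_0:=(\sqrt{33}-3)/4$ and $\ell:=\big((15-\sqrt{33})/8\big)^{1/2}$. Then*
$$z_\pm=z_0\pm\ell,\qquad A=\frac{\ell^3}{3z_0},\qquad B=\frac{3z_0-1}{6z_0},$$
*and $\kappa_*$ is given by (1).*

Numerically, $z_+\approx1.762$ and $z_-\approx-0.389$. The range $\kappa\in[0.35,0.85]$ used in the ten-period square-root experiments of [4] is therefore free of manipulation. Their rescaling $\kappa\propto1/N$ takes $\kappa=0.4$ to about $0.133$ for thirty periods, which is below the threshold. Those experiments are unaffected because they exclude selling.

## 4 Stochastic Resilience Case $\sigma>0$

The exponents $\alpha$ and $1/\alpha$ have the same threshold, but they respond very differently to noise.

**Proposition 2.** *Let $\sigma>0$.*

*(i) If $\alpha>1$, then $0<g(\kappa)\le B\eta^{-1/\alpha}\,\mathbb E|\epsilon_1|^p$ for all $\kappa\in[\kappa_*,1)$.*

*(ii) If $\alpha<1$, then $0<g(\kappa)<\infty$ for $\kappa\in(\kappa_*,1)$, while at $\kappa=\kappa_*$,*
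$$0<\liminf_{N\to\infty}\frac{\log\Pi_N}N\le\limsup_{N\to\infty}\frac{\log\Pi_N}N<\infty .$$

For concave impact there is thus a model without price manipulation in which arbitrarily small noise yields exponentially growing profits.

### 4.1 Optimal Round-Trip Profiles

Let $\alpha<1$ and set
$$L:=\log\frac{z_+}{|z_-|},\qquad\omega:=\frac{\log(\rho_*z_+)}L .$$
By (4), $\omega\in(0,1)$. If $\omega$ is irrational, let $U$ be uniform on $[0,1)$. If $\omega$ is rational with reduced denominator $m$, let $U$ be uniform on $\{0,1/m,\dots,(m-1)/m\}$. Put $M_s:=\mathbb E\,e^{sLU}$.

**Proposition 3.** *Let $\alpha<1$ and $\sigma>0$. Then*
$$\lim_{\kappa\downarrow\kappa_*}(\kappa-\kappa_*)^{\frac{1-\alpha}{2\alpha}}\,g(\kappa)=K_\alpha\,\sigma^p\eta^{-1/\alpha}, \tag{5}$$
*where*
$$K_\alpha:=B(p-1)M_{p-2}\left(\frac{(p-1)(p-2)\,\rho_*\,M_{p-2}}{2p\,M_p}\right)^{(p-2)/2}.$$
*Moreover, let $\kappa_j\downarrow\kappa_*$ and $N_j\to\infty$, and consider round trips over $N_j$ periods whose profits $\pi_j$ satisfy $\pi_j/(N_j\,g(\kappa_j))\to1$. Let $n$ be drawn uniformly from $\{1,\dots,N_j\}$, independently of the noise. Then $b_n/a_n$, read as $0$ if $a_n=0$, converges in law to a variable that equals $z_+$ with probability $1-\omega$ and $z_-$ with probability $\omega$.*

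Near the threshold, a nearly optimal trader therefore uses essentially two moves. A *pump* multiplies the deviation by $z_+>1$. A *dump* multiplies it by $z_-\in(-1,0)$ and so carries it across zero. The proof attains (5) with a rule for $b_n$ that is affine in $D_{n-1}$ and dumps exactly when $\lfloor n\omega\rfloor$ increases.

**Corollary 2.** *For $\alpha=1/2$, the number $\omega\approx0.186$ is irrational. Hence $M_s=(e^{sL}-1)/(sL)$, and $K_{1/2}\approx0.204$.*

For the square-root law, this rule makes four or five pumps between consecutive dumps, in a pattern that is not periodic.

## 5 Multi-Exponential Decay Kernel

As in [4], now let
$$G_k=\sum_{i=1}^I\zeta_i(1-\kappa_i)^k,\qquad\zeta_i\ge0,\quad\sum_i\zeta_i=1,\quad\kappa_i\in(0,1]. \tag{6}$$
Trades and noise pass through the same kernel, so that $a_n=\sum_{j<n}G_{n-j}(\eta f(u_j)+\epsilon_j)$. The expected cost is still (2), and $\Pi_N$ and $g$ are defined as before. The role of $\kappa-\kappa_*$ is played by the *margin*
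$$\mu:=\inf_{u\neq0}\frac{C(u)}{\sum_n|u_n|^{1+\alpha}}\le\frac12,$$
where the infimum runs over finite sequences of any length.

**Proposition 4.** *Let $G$ be of the form (6), $\alpha\ne1$ and $\sigma>0$. There is a constant $c_\alpha$, depending only on $\alpha$, for which the following hold.*

*(i) Price manipulation exists if and only if $\mu<0$. In that case $\Pi_N=\infty$ for all large $N$.*

*(ii) If $\alpha>1$, then $g<\infty$ if and only if $\mu\ge0$. In that case $g\le c_\alpha\,\sigma^p\eta^{-1/\alpha}$.*

*(iii) If $\alpha<1$, then $g<\infty$ if and only if $\mu>0$. In that case*
$$g\le c_\alpha\,\sigma^p\eta^{-1/\alpha}\,\mu^{-\frac{1-\alpha}{2\alpha}} .$$
*No bound of this form with a smaller power of $1/\mu$ holds for all kernels (6).*

**Remark 3 (Dependence on the Parameters).** By Lemma 2, $g$ is a supremum of affine functions, each depending on finitely many $G_k$. It is therefore convex in $(\zeta_i)$ and lower semicontinuous in $(\zeta_i,\kappa_i)$. For $\alpha<1$, it follows that $g\to\infty$ whenever the parameters approach a point with $\mu=0$. Since $C$ is affine in $G$, a mixture is free of manipulation whenever all $\kappa_i\ge\kappa_*$.

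## 6 Conclusion

For exponential decay and no inventory penalty, we have found exactly when the unconstrained nonlinear problem of [4] has a finite value on all horizons. Under concave impact, ruling out deterministic manipulation does not bound the profit that can be extracted from noise. A positive margin is needed, and this remains true for multi-exponential kernels.

We have not determined the exact exponential growth rate at $\kappa_*$. We also leave open whether the bound in Proposition 4(iii) has the right order near every critical multi-exponential kernel.

## 7 Proofs

By scaling we take $\eta=1$ and $\sigma\in\{0,1\}$. We write $r:=1+\alpha$, the exponent conjugate to $p$. Unless stated otherwise, $c,c_1,c_2$ are positive constants that depend only on $\alpha$ and may change from line to line.

**Proof of Lemma 1:** For $B\in[0,1/2)$, let $A_-(B)$ and $A_+(B)$ be the maxima of $B|z|^p-F(z)$ over $|z|\le1$ and $|z|\ge1$, respectively. As $|z|\to\infty$,
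$$F(z)=\tfrac12|z|^p\big(1-(p-2)/z+O(z^{-2})\big).$$
So both maxima are attained and are continuous in $B$. Since $p\ne2$, the function $\frac12|z|^p-F(z)$ is unbounded above. Hence $A_+(B)\to\infty$ as $B\uparrow1/2$, while $A_-$ stays bounded. Also $A_+(0)=0$ and $A_-\ge-F(0)=1/2$. Thus $A_+(B)=A_-(B)=:A$ for some $B\in(0,1/2)$, and $A\ge1/2>B$.

This gives the inequality in (3), with a contact point in each of the two regions. The points $\pm1$ are not contact points, because $A>B$. Neither is $0$, because
$$F'(z)=\tfrac12|z-1|^{p-2}(pz+p-2)$$
does not vanish there.

A contact point satisfies $F(z)\le F(-z)$. Since $F(z)=\frac12(z^2-1)|z-1|^{p-2}$, it lies in $(-1,0)\cup(1,\infty)$ if $p>2$, and in $(0,1)\cup(-\infty,-1)$ if $p<2$. It also satisfies $F'(z)=pBJ(z)$. With $t=1/z$ this reads
$$|1-t|^{p-2}\big(p+(p-2)t\big)=2pB .$$
The left side has derivative $(p-1)(p-2)|1-t|^{p-2}(t+1)/(t-1)$, which is nonzero for $t\neq\pm1$. So each of the two intervals contains exactly one contact point.

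For uniqueness, let $(A',B')$ be a second pair. The affine function $y\mapsto(B-B')y-(A-A')$ is nonnegative at a point on each side of $y=1$. It is also nonpositive at a point on each side of $y=1$. Hence it vanishes identically. $\square$

We next record the identity behind Propositions 1–3. Let
$$Q(a,b):=\tfrac12(a+b)J(b-a)+A|a|^p-B|b|^p .$$
For $a\neq0$ we have $Q(a,b)=|a|^p\big(F(b/a)+A-B|b/a|^p\big)$, and $Q(0,b)=(\frac12-B)|b|^p$. By Lemma 1, $Q\ge0$, with equality exactly when $b\in\{z_+a,\,z_-a\}$.

Put $\theta:=(\rho/\rho_*)^p$ and $\Gamma(b):=\mathbb E|b+\epsilon_1|^p-|b|^p\ge0$. The $n$-th trade is $u_n=J(b_n-a_n)$, and it costs $Q(a_n,b_n)+B|b_n|^p-B\theta|D_{n-1}|^p$. Since $D_n=b_n+\epsilon_n$, every strategy, with or without terminal constraint, has expected cost
$$\sum_{n=1}^N\mathbb E\Big[Q(a_n,b_n)+B(1-\theta)|b_n|^p-B\theta\,\Gamma(b_n)\Big]+B\theta\big(\mathbb E|D_N|^p-|d|^p\big). \tag{7}$$

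If $p<2$, then $\frac12(|b+e|^p+|b-e|^p)\le(b^2+e^2)^{p/2}\le|b|^p+|e|^p$, and so
$$\Gamma\le\mathbb E|\epsilon_1|^p. \tag{8}$$
If $p>2$, Taylor's formula gives
$$\Gamma(b)=p(p-1)\int_0^1(1-t)\,\mathbb E\big[\epsilon_1^2\,|b+t\epsilon_1|^{p-2}\big]\,dt\le c\,(1+|b|^{p-2}). \tag{9}$$

Finally, $Q(a,b)+|a|^p$ is continuous, homogeneous of degree $p$, and positive away from the origin. Hence $|b|^p\le c\,(Q(a,b)+|a|^p)$. Induction over $n$ yields
$$\sum_{n=1}^N\mathbb E|b_n|^p\le c^N\Big(\sum_{n=1}^N\mathbb E\,Q(a_n,b_n)+|d|^p+\sigma^p\Big). \tag{10}$$

**Proof of Proposition 1:** (i) Here $\theta\le1$, so (7) with $\sigma=d=0$ gives $C\ge0$. If $\sigma=0$ or $p<2$, then $\Gamma$ is bounded and (7) is bounded below. If $\sigma=1$ and $p>2$, then by (9) and (10) the expected cost is at least
$$N\inf_{b}\big(c^{-N}|b|^p-c(1+|b|^{p-2})\big)-c(1+|d|^p)\ \ge\ -c_1^N-c|d|^p. \tag{11}$$
Thus $V^{(N)}$ is finite.

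(ii) Let $\rho\in[\rho_*,1)$ and $k\ge1$. We construct a deterministic round trip by prescribing its noiseless deviations. Set $b_0=b_{2k+2}=0$, $b_{k+1}=1$ and
$$b_n=\rho z_+b_{n-1}\quad(2\le n\le k+1),\qquad b_n=\rho z_-b_{n-1}\quad(k+2\le n\le2k+1).$$
Continue with $b_{2k+2+n}:=-b_n$ for $1\le n\le 2k+2$. The trades $\bar u_n:=J(b_n-\rho b_{n-1})$, $1\le n\le4k+4$, sum to zero, because the second half is the negative of the first.

Let $q:=\max\{|z_-|,\,1/(\rho_*|z_+|)\}<1$. Then $|b_n|\le1$ for all $n$, and $|b_1|,|b_{2k+1}|\le q^k$. The term $Q(a_n,b_n)$ vanishes except in the first and last period of each half. Since $\theta\ge1$, (7) gives
$$C(\bar u)\le c\,q^{pk}-2B(\theta-1). \tag{12}$$
For $\kappa<\kappa_*$, the quantity $\theta-1$ lies between two constant multiples of $\kappa_*-\kappa$. So (12) proves the upper bound on $N_0$.

Conversely, (7) and (10) with $\sigma=d=0$ give
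$$C(u)\ge\big(c^{-N}-B(\theta-1)\big)\sum_n|b_n|^p\qquad(u\in\mathbb R^N).$$
A manipulation therefore requires $B(\theta-1)>c^{-N}$. This is the lower bound on $N_0$.

If $N>N_0$, execute $\lambda u$ for a manipulation $u$ of length $N_0$, and then trade $x$. The expected cost is $\lambda^{r}C(u)+O(\lambda+\lambda^\alpha)$, which tends to $-\infty$ as $\lambda\to\infty$. $\square$

**Proof of Corollary 1:** Here $p=3$. Let $P(z):=(1-2B)z^3-z^2-z+1$. The function $2(F(z)-B|z|^3)$ equals $P(z)$ for $z>1$ and $-P(z)$ for $z<0$. So $z_\pm$ are the two critical points of $P$, and $P(z_\pm)=\mp2A$.

A cubic is point-symmetric about its inflection point, here $z_0=1/(3(1-2B))>0$. Therefore $P(z_0)=0$, that is, $2z_0^2+3z_0-3=0$. This determines $z_0$ and $B$. With $\ell^2=z_0^2+z_0=(15-\sqrt{33})/8$ we get $P(z_0+h)=(h^3-3\ell^2h)/(3z_0)$. This gives $z_\pm$ and $A$. Finally $\rho_*^3=(3z_0-1)/(2\ell^3)$, which is (1). $\square$

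The next lemma shows that the terminal constraint does not affect $g$. It closes the position slowly, a device used for deterministic strategies in [10, Theorem 5.2].

**Lemma 2.** *Let $G$ be of the form (6) and $\sigma>0$. Let $\widetilde\Pi_N$ be the supremum of the profits of all $N$-period strategies started from $d=0$, without terminal constraint. Then*
$$\lim_{N\to\infty}\frac{\Pi_N}N=\sup_N\frac{\Pi_N}N=\sup_N\frac{\widetilde\Pi_N}N .$$

*Proof.* Fix an $N$-period strategy $u=u(\epsilon_1,\dots,\epsilon_N)$ with profit $\pi$, and fix $\tau\in(0,1)$. For a large horizon $T$, form $m:=\lfloor(1-\tau)T/N\rfloor$ consecutive blocks of length $N$. In block $i$, trade $\xi_i\,u(\xi_i\epsilon^{(i)})$. Here $\epsilon^{(i)}$ is the noise of that block and the $\xi_i$ are independent fair signs.

The pairs of noise and trades in the blocks are i.i.d. and symmetric. So the terms of (2) that couple different blocks have mean zero, and the blocks together earn $m\pi$.

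The accumulated position $X$ satisfies $\|X\|_r=o(T)$, by the law of large numbers in $L^r$. Close it with equal trades over the remaining periods, of which there are at least $\tau T$. Each of these trades tends to zero in $L^r$. The deviations stay bounded in $L^p$, because $G$ is summable. By Hölder's inequality, closing the position costs $o(T)$.

Hence $\liminf_T\Pi_T/T\ge(1-\tau)\pi/N$. Since $u$ and $\tau$ are arbitrary and $\Pi_N\le\widetilde\Pi_N$, the claim follows. $\square$

**Proof of Proposition 2:** The round trip $(0,-h,h)\operatorname{sgn}\epsilon_1$ has profit $h\rho(1-\rho)\mathbb E|\epsilon_1|-O(h^r)$. This is positive for small $h>0$, so $g>0$ by Lemma 2. The upper bound in (i) follows from (7) and (8).

Now let $\alpha<1$. For $\theta<1$, the function $\theta\Gamma(b)-(1-\theta)|b|^p$ is bounded above by (9), so $g<\infty$. For $\theta=1$, the exponential upper bound is (11).

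For the exponential lower bound, take the round trip $\bar u$ of (12) with $\rho=\rho_*$. The two trades
$$\bar u_{k+1}=J(1-1/z_+),\qquad\bar u_{k+2}=J\big(\rho_*(z_--1)\big)$$
are nonzero and do not depend on $k$. Let $e$ be the vector with entries $-1$ and $1$ in periods $k+1$ and $k+2$, and zeros elsewhere. All trades of $\bar u$ are uniformly bounded and $G$ is summable. Hence $t\mapsto C(\bar u+te)$ has a bounded second derivative on a neighborhood of $0$, uniformly in $k$.

Apply (2) and (12) to the round trip $\lambda(\bar u+he\operatorname{sgn}\epsilon_k)$. For small $h>0$ and all $\lambda>0$ this gives
$$\Pi_{4k+4}\ge c_1\lambda h-c_2\lambda^{1+\alpha}(q^{pk}+h^2).$$
For large $k$, choose $h=q^{pk/2}$ and $\lambda^\alpha=c_1/(4c_2h)$. Then $\Pi_{4k+4}\ge c\,h^{1-1/\alpha}$, which grows exponentially in $k$. Since $\Pi_N$ is nondecreasing in $N$, the claim follows. $\square$

**Proof of Proposition 3:** Put $\delta:=1-\theta$, so that $\delta\sim p(\kappa-\kappa_*)/\rho_*$. Put $\beta:=(p-2)/2=(1-\alpha)/(2\alpha)$, and define
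$$H_\delta(y):=\delta^\beta\theta\,\Gamma(y/\sqrt\delta)-|y|^p,\qquad H(y):=\tfrac12p(p-1)|y|^{p-2}-|y|^p .$$
By (9), $H_\delta\to H$ locally uniformly as $\delta\downarrow0$, and
$$-|y|^p\le H_\delta(y)\le c-\tfrac12|y|^p. \tag{13}$$
By (7), the profit $\pi$ of any strategy started from $d=0$ satisfies
$$\delta^\beta\pi=\sum_{n=1}^N\mathbb E\big[BH_\delta(\sqrt\delta\,b_n)-\delta^\beta Q(a_n,b_n)\big]-\delta^\beta B\theta\,\mathbb E|D_N|^p. \tag{14}$$
A direct computation gives
$$H^*:=\max_{y>0}\mathbb EH(ye^{LU})=(p-1)M_{p-2}\,\bar y^{\,p-2},\qquad\bar y^2=\frac{(p-1)(p-2)M_{p-2}}{2M_p},$$
where $\bar y$ is the maximizer. Thus (5) is equivalent to $\delta^\beta g\to BH^*$.

*Step 1: upper bound.* Take $\kappa_j$, $N_j$ and round trips as in the statement. By Proposition 2 and Lemma 2, such horizons and round trips exist for every sequence $\kappa_j\downarrow\kappa_*$. We may assume $\pi_j\geq0$.

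For the uniformly drawn period $n$, let $(Y_j,Y_j'):=\sqrt{\delta_j}\,(D_{n-1},b_n)$. By (14) and the homogeneity of $Q$,
$$0\le\delta_j^\beta\,\frac{\pi_j}{N_j}\le B\,\mathbb EH_{\delta_j}(Y_j')-\delta_j^{-1}\,\mathbb E\,Q(\rho_jY_j,Y_j').$$
With (13), this gives $\mathbb E|Y_j'|^p\le c$ and $\mathbb E\,Q(\rho_jY_j,Y_j')\le c\,\delta_j$. Since $D_n=b_n+\epsilon_n$ and $D_0=0$, the $Y_j$ are also bounded in $L^p$. For the same reason, every bounded Lipschitz function $\varphi$ satisfies
$$\mathbb E\varphi(Y_j)-\mathbb E\varphi(Y_j')=O\big(\sqrt{\delta_j}+1/N_j\big).$$

Pass to any subsequence along which $(Y_j,Y_j')$ converges in law, to $(Y,Y')$ say. Then $Y$ and $Y'$ have the same law. Skorokhod's representation and Fatou's lemma give
$$Q(\rho_*Y,Y')=0\ \text{ a.s.},\qquad\limsup_j\delta_j^\beta g(\kappa_j)\le B\,\mathbb EH(Y).$$
So $Y'\in\{\rho_*z_+Y,\rho_*z_-Y\}$ almost surely. In particular $\{Y\ne0\}=\{Y'\ne0\}$, and on this event
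$$\log|Y'|-\log|Y|\in\{\omega L,\ (\omega-1)L\}. \tag{15}$$

On $[0,\infty)$, the function $H$ first strictly increases and then strictly decreases to $-\infty$. Choose $\underline y>0$ with $H(\underline y)=H(e^L\underline y)$. Then $H\ge H(\underline y)$ on $[\underline y,e^L\underline y]$, and $H<H(\underline y)$ on the rest of $[0,\infty)$.

Suppose $\mathbb P(Y\ne0)>0$ and condition on this event. Write $\{\cdot\}$ for the fractional part, and let $T:=\{L^{-1}\log(|Y|/\underline y)\}$. Then $H(Y)\le H(\underline ye^{LT})$, with strict inequality unless $\underline y\le|Y|\le e^L\underline y$.

By (15), the law of $T$ is invariant under rotation by $\omega$ modulo $1$. It is therefore invariant under the closed group generated by this rotation. Hence $T$ has the law of $\{T+U\}$, with $U$ independent of $T$. Given $T$, the variable $\{T+U\}$ has the law of $t+U$ for some constant $t\ge0$. It follows that
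$$\mathbb E[H(Y)\mid Y\ne0]\le H^*.$$
Since $H(0)=0<H^*$, we obtain in all cases
$$\mathbb EH(Y)\le H^*,\qquad\text{with equality only if }\ \underline y\le|Y|\le e^L\underline y\ \text{ a.s.} \tag{16}$$
This proves $\limsup\delta^\beta g\le BH^*$.

*Step 2: lower bound.* Let $z_n:=z_-$ if $\lfloor n\omega\rfloor>\lfloor(n-1)\omega\rfloor$, and $z_n:=z_+$ otherwise. Define $y_0:=\bar y$ and $y_n:=\rho_*z_ny_{n-1}$. Then $|y_n|=\bar ye^{L\{n\omega\}}$. By Weyl's equidistribution theorem, or by periodicity if $\omega$ is rational,
$$\frac1N\sum_{n=1}^NH(y_n)\to H^* .$$

Consider the strategy $u_n=J(b_n-a_n)$ determined by
$$b_1:=y_1/\sqrt\delta,\qquad b_n:=(1-\sqrt\delta)\,\rho_*z_nD_{n-1}+y_n\quad(n\ge2).$$
Write $b_n=y_n(\delta^{-1/2}+\chi_n)$. Then $\chi_1=0$ and
$$\chi_n=(1-\sqrt\delta)\,(\chi_{n-1}+\epsilon_{n-1}/y_{n-1}).$$
So $\chi_n$ is a centered Gaussian variable with variance at most $c\,\delta^{-1/2}$. For $n\ge2$ we also have
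$$b_n-z_na_n=(\rho_*-\rho)z_nD_{n-1}-\sqrt\delta\,y_n(\chi_{n-1}+\epsilon_{n-1}/y_{n-1}).$$
Since $\rho_*-\rho=O(\delta)$, the following estimates hold in every $L^s$ with $s<\infty$, uniformly in $n\ge2$:
$$a_n,b_n=O(\delta^{-1/2}),\qquad\sqrt\delta\,b_n-y_n=O(\delta^{1/4}),\qquad b_n-z_na_n=O(\delta^{1/4}).$$

The function $Q$ is smooth near the nonzero points of the lines $b=z_\pm a$, and it attains its minimum $0$ there. By homogeneity and compactness, for either sign,
$$Q(a,b)\le c\,(|a|+|b|)^{p-2}(b-z_\pm a)^2 .$$
Hence $\delta^\beta\,\mathbb E\,Q(a_n,b_n)=O(\sqrt\delta)$ uniformly in $n\ge2$. By (13) and the moment bounds, $\mathbb EH_\delta(\sqrt\delta\,b_n)-H(y_n)\to0$ as $\delta\downarrow0$, uniformly in $n$.

For fixed $\delta$, the term $n=1$ and the terminal term of (14) are bounded in $N$. Divide (14) by $N$, let $N\to\infty$ and apply Lemma 2. This gives $\delta^\beta g\ge BH^*-o(1)$ and completes the proof of (5).

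*Step 3: structure.* By Step 2, every limit $(Y,Y')$ in Step 1 gives equality in (16). So $\log|Y|$ is bounded, and $\mathbb E\log|Y'/Y|=0$ because the marginals agree. By (15), the ratio $Y'/(\rho_*Y)$ then equals $z_-$ with probability $\omega$ and $z_+$ with probability $1-\omega$. This law does not depend on the subsequence, and the continuous mapping theorem gives the last claim. $\square$

**Proof of Corollary 2:** By Corollary 1, $z_+z_-=-z_0$. Hence $(2\omega-1)L=\log(\rho_*^2z_0)$. Suppose that $2\omega-1=j/k$ with integers $j$ and $k\ge1$. Then
$$(-z_+/z_-)^{3j}=(\rho_*^6z_0^3)^k .$$
The right side lies in $(0,1)$. It also lies in $\mathbb Q(\sqrt{33})$, because $\rho_*^6=(3z_0-1)^2/(4\ell^6)$.

The field norm of $\ell^2$ is $(225-33)/64=3$, which is not a rational square. So $\ell\notin\mathbb Q(\sqrt{33})$. The automorphism $\ell\mapsto-\ell$ of $\mathbb Q(\sqrt{33},\ell)$ exchanges $z_+$ and $z_-$. It therefore inverts the left side and fixes the right side, which is impossible for a number in $(0,1)$. The numerical values follow by substitution. $\square$

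For general kernels we have no explicit identity like (7). We use a regularity property of convex envelopes instead.

**Lemma 3.** *Let $\psi_a(v):=aJ(v)+|v|^p$, and let $\hat\psi_a$ be its convex envelope in $v$. There is a constant $\Lambda$, depending only on $p$, such that $v\mapsto\Lambda|v|^p-\hat\psi_a(v)$ is convex for every $a\in\mathbb R$.*

*Proof.* The case $a=0$ is trivial. For $a\neq0$ we have $\psi_a(v)=|a|^p\psi_1(v/a)$, so it suffices to treat $\psi:=\psi_1$. This function is continuous and superlinear. Hence $\{\hat\psi<\psi\}$ is a union of disjoint bounded open intervals, on each of which $\hat\psi$ is affine.

The function $\psi$ has no supporting line at $0$. Indeed, if $p<2$, then $\psi(v)/v\to\infty$ as $v\to0$. If $p>2$, then $\psi(0)=\psi'(0)=0$ and $\psi<0$ on $(-1,0)$. So one of the intervals, say $(v_-,v_+)$, contains $0$.

For $v\ne0$,
$$\psi''(v)=(p-1)|v|^{p-2}\big(p+(p-2)/v\big).$$
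On each open half-line, the set $\{\psi''\ge0\}$ is thus an interval, and it contains all contact points in that half-line. Therefore $\psi$ is convex between any two contact points of the same sign. It follows that $\{\hat\psi<\psi\}=(v_-,v_+)$.

The affine piece is tangent to $\psi$ at $v_\pm$, so $\hat\psi$ is $C^1$. Away from $0$ and $v_\pm$, we have $\hat\psi''\le c|v|^{p-2}$. This proves the claim. $\square$

**Proof of Proposition 4:** (i) If $\mu\ge0$, there is no manipulation. If $C(u)<0$, the cost of the round trip $(u,0,\dots,0,-u)$ tends to $2C(u)$ as the pause grows. Scaling this round trip gives $\Pi_N=\infty$ for large $N$.

*Step 1: the upper bounds in (ii) and (iii).* Let $\mu\ge0$ and $\tau:=(1-\mu)/2\in[\frac14,\frac12]$. By the definition of $\mu$, every finite real sequence $v$ satisfies
$$\sum_n\Big(J(v_n)\sum_{j<n}G_{n-j}v_j+\tau|v_n|^p\Big)\ge0. \tag{17}$$

We strengthen (17) by randomization, as in relaxed control. Fix real numbers $w_1,\dots,w_N$ and put $a_n:=\sum_{j<n}G_{n-j}w_j$. Choose independent variables $W_n$, each taking at most two values, such that
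$$\mathbb EW_n=w_n,\qquad\mathbb E\,\psi_{a_n/\tau}(W_n)=\hat\psi_{a_n/\tau}(w_n).$$
Taking expectations in (17) with $v=W$ yields
$$\sum_n\hat\psi_{a_n/\tau}(w_n)\ge0. \tag{18}$$

Now take any strategy and put $v_n:=f(u_n)$. Apply (18) pathwise with $w_n=v_n+\epsilon_n$. Then $a_n$ is the deviation before the $n$-th trade, and $(a_n,v_n)$ is $\mathcal F_{n-1}$-measurable. By Lemma 3 and Jensen's inequality,
$$\mathbb E\big[\hat\psi_{a_n/\tau}(w_n)\,\big|\,\mathcal F_{n-1}\big]\le\hat\psi_{a_n/\tau}(v_n)+\Lambda\Gamma(v_n)\le\psi_{a_n/\tau}(v_n)+\Lambda\Gamma(v_n).$$
All terms are integrable, since $|\hat\psi_a(v)|\le c(|a|^p+|v|^p)$. The expected cost therefore satisfies
$$\sum_n\mathbb E\Big[\tau\psi_{a_n/\tau}(v_n)+\frac\mu2|v_n|^p\Big]\ge\frac12\sum_n\mathbb E\big[\mu|v_n|^p-\Lambda\Gamma(v_n)\big].$$
Hence $g\le\frac12\sup_v\big(\Lambda\Gamma(v)-\mu|v|^p\big)$. The two upper bounds follow from (8), (9) and $\mu\le1/2$.

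For a single exponential with $\kappa>\kappa_*$, (7) gives
$$C(u)\ge B(1-\theta)\sum_n|b_n|^p\ge2^{-p}B(1-\theta)\sum_n|u_n|^r .$$
So $\mu\ge c(\kappa-\kappa_*)$. By (5), the power of $1/\mu$ in (iii) cannot be lowered.

It remains to show that $g=\infty$ when $\alpha<1$ and $\mu=0$. Suppose instead that $g<\infty$, and put $s:=1-\alpha\in(0,1)$. From now on, constants may also depend on $G$ and $g$. Note that $G_1>0$, since otherwise all $G_k$ with $k\geq1$ vanish and $\mu=1/2$.

*Step 2: a finite profit rate forces a lower bound on $C$.* We claim that every deterministic $u$ supported on $N$ consecutive periods satisfies
$$C(u)\ge cN\Big(\frac1N\sum_n|u_n|^s\Big)^{r/s}. \tag{19}$$

Place $u$ in periods $2,\dots,N+1$. Let $\phi_j:=\sum_{n>j}G_{n-j}|u_n|$ and $\bar G:=\sum_{k\ge1}G_k^s<\infty$. Since $t\mapsto t^s$ is subadditive, $\sum_j\phi_j^s\le\bar G\sum_n|u_n|^s$. Call $j$ *good* if $|u_j|\ge1$ and $\phi_j^s\le2\bar G|u_j|^s$. Then
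$$\Sigma:=\sum_{j\text{ good}}|u_j|^s\ge\frac12\sum_n|u_n|^s-N .$$

For $t\in(0,1/2]$, put $h_j:=t|u_j|^s$ if $j$ is good and $h_j:=0$ otherwise. Then $h_j\le|u_j|/2$. The trades $\tilde u_j:=u_j-h_j\operatorname{sgn}\epsilon_{j-1}$ are independent with means $u_j$. Taylor's formula gives
$$\mathbb E\,C(\tilde u)\le C(u)+c\sum_{j\text{ good}}h_j^2\big(|u_j|^{\alpha-1}+\phi_j|u_j|^{\alpha-2}\big)\le C(u)+ct^2\Sigma .$$
The noise term in (2) has expectation $-tG_1\mathbb E|\epsilon_1|\,\Sigma$. By Lemma 2, the profit of $\tilde u$ is at most $(N+1)g$. Fixing $t$ small enough, we obtain
$$C(u)\ge c_1\sum_n|u_n|^s-c_2N .$$
For $u\neq0$, apply this to $\lambda u$, where $c_1\lambda^s\sum_n|u_n|^s=2c_2N$. This proves (19).

*Step 3: the bound (19) contradicts $\mu=0$.* The quotient defining $\mu$ attains its minimum $\mu_N$ on $\mathbb R^N\setminus\{0\}$, and $\mu_N\downarrow0$. Extend a minimizer by zero to $\mathbb Z$. Shift and rescale it so that $u_0=1=\max_n|u_n|$.

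Multiply the single coordinate $u_n$ by $t$, and differentiate $C(u)-\mu_N\sum_j|u_j|^r$ at $t=1$. This gives, for all $n\in\mathbb Z$,
$$r\big(\tfrac12-\mu_N\big)|u_n|^r+u_n\sum_{j<n}G_{n-j}f(u_j)+\alpha f(u_n)\sum_{k>n}G_{k-n}u_k=0. \tag{20}$$
Let $N\to\infty$ along a pointwise convergent subsequence. By dominated convergence, the limit $(u_n)_{n\in\mathbb Z}$ satisfies (20) with $\mu_N$ replaced by $0$. It still has $u_0=1=\max_n|u_n|$.

Choose $\gamma\in(0,1)$ with $G_k\le\gamma^k$ for all $k\geq1$, and define
$$R_m:=\sup_j\gamma^{|j-m|/2}|u_j|,\qquad S_m:=\sum_{|n|\le m}|u_n|^s .$$
Sum (20) over $|n|\le m$. The terms with all indices in $[-m,m]$ add up to $r\,C(u\mathbf 1_{[-m,m]})$. Every other term involves a pair of indices that straddles $m$ or $-m$, and
$$\sum_{j\le m\le n}\gamma^{n-j}|u_j|^\alpha|u_n|\le cR_m^r ,$$
with the same bound at $-m$. Hence $C(u\mathbf 1_{[-m,m]})\le c(R_m^r+R_{-m}^r)$. Together with (19), this yields
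$$(2m+1)^{s/r-1}S_m\le c\,(R_m^s+R_{-m}^s). \tag{21}$$

We have $R_m^s\le\sum_j\gamma^{s|j-m|/2}|u_j|^s$ and $|u_j|\le1$. Therefore
$$\sum_{|m|\le2k}R_m^s\le c\,(S_{2k}+1)\le2c\,S_{2k}.$$
Summing (21) over $k<m\le2k$ gives $k^{s/r}S_k\le c\,S_{2k}$. So $S_{2k}\ge4S_k$ for all large $k$, which is incompatible with $1\le S_k\le2k+1$. Thus $g=\infty$. $\square$
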